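# Convergence of Stochastic Approximation to a Dominantly Stable Root When the Noise Series Diverges

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fang and Chen proved that a stochastic approximation algorithm converges if one of its limit points is dominantly stable and the weighted noise series converges. We determine how far the second hypothesis can be removed in $\mathbb R^d$, $d\ge2$. The gains $a_n$ are regular, decay polynomially and are not square summable. The noise is a nondegenerate martingale difference sequence with enough moments, so the series diverges almost surely. Either the regression function $f$ is locally Hölder or the noise has a bounded conditional density. The conclusion is shown to survive if, near the root, the set $\{\|f\|<1/n\}$ has volume $o((\log\sum_{i\le n}a_i^2)^{1-d})$. For each such gain sequence, this condition is necessary and sufficient within a family of functions whose root set is a segment. For $a_n=n^{-\gamma}$ it suffices that $\log^+(1/\|f\|)$ be locally in $L^{d-1}$ when $\gamma<1/2$, and that $\log^+\log^+(1/\|f\|)$ be so when $\gamma=1/2$. Infinitely differentiable examples show that in neither case can the exponent $d-1$ be lowered.**

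***Index Terms*—Continuum of roots, divergent noise series, dominant stability, stochastic approximation.**

## I. Introduction

The stochastic approximation (SA) algorithm of Robbins and Monro [1],

$$x_{n+1}=x_n+a_n\big(f(x_n)+\varepsilon_{n+1}\big),\tag{1}$$

looks for a point of the root set $J=\{x: f(x)=0\}$. When $J$ is a continuum, the usual conclusion $d(x_n,J)\to0$ leaves open whether $\{x_n\}$ has a limit. Fang and Chen [2, Theorem 1] gave a criterion that needs no smoothness of $f$. Under their standing assumptions, $x_n\to\bar x$ as soon as $\bar x$ is a *dominantly stable* limit point and the series

$$\sum_n a_n\varepsilon_{n+1}\tag{2}$$

converges.

For nondegenerate martingale noise, convergence of (2) amounts to $\sum a_n^2<\infty$. The criteria of Delyon [3], Benaïm [4] and Tadić [5] for convergence to a single point of a continuum also lie within this range. Slower gains have been studied extensively [6]–[8], but the conclusions there concern either isolated roots or convergence to a set. For instance, the recent result [8, Theorem 2.3] on nonexpansive maps gives $d(x_n,J)\to0$.

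The restriction looks unavoidable, because on $J$ the algorithm does nothing but add up the series (2). An example of Wang and Chen [9], reproduced in [2], uses exactly this to make $\{x_n\}$ dense in an interval of roots.

This paper shows that the restriction can be removed, and finds the point at which this stops being possible. Nondegenerate noise drives the iterates off a thin root set, and off $J$ dominant stability moves them toward $\bar x$. Whether this prevails over the wandering of (2) depends on the volume of the set where $f$ is small. For $a_n=n^{-\gamma}$, under the assumptions of Section II, the following local conditions suffice in addition to dominant stability.

| Gains | Condition on $f$ near $\bar x$ |
|---|---|
| $\gamma=1/2$ | $\log^+\log^+(1/\Vert f\Vert)\in L^{d-1}$ |
| $0<\gamma<1/2$ | $\log^+(1/\Vert f\Vert)\in L^{d-1}$ |

In particular, every nonzero real analytic $f$ qualifies. In each row, the statement becomes false if $d-1$ is replaced by any smaller exponent, even for $f\in C^\infty$ and i.i.d. Gaussian noise.

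Section II lists the conditions. Section III proves the convergence theorem for general gains. Section IV constructs the examples showing that it is sharp. The Lyapunov functions used in Section III are built in the Appendix.

## II. The Algorithm and the Conditions

Let $d\ge2$ and $f:\mathbb R^d\to\mathbb R^d$. Let $\{x_n\}$ and $\{\varepsilon_n\}$ be adapted to a filtration $\{\mathcal F_n\}$, and suppose that almost surely (a.s.) (1) holds for all large $n$. This covers (1) itself. It also covers the algorithm with expanding truncations used in [2], whenever the truncations cease.

We write $E_n$ and $P_n$ for conditioning on $\mathcal F_n$, $|A|$ for Lebesgue measure, $B(x,t)$ for an open ball, and $\tau$ for transposition. The letters $c,C$ denote positive constants that may change from line to line. Set

$$S_n=e+\sum_{i=1}^n a_i^2,\qquad \Lambda_n=\log S_n .$$

*Definition 1 ([2]):* A point $\bar x\in J$ is *dominantly stable with radius $\delta_0$* if

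$$f^\tau(x)(x-\bar x)\le-\kappa(\|x-\bar x\|)\,\|f(x)\|,\qquad 0<\|x-\bar x\|<\delta_0,\tag{3}$$

where the measurable function $\kappa(\cdot)$ has a positive lower bound on $[\delta,\delta_0]$ for every $\delta\in(0,\delta_0)$.

We use the following conditions, in which $K\ge1$, $\gamma\in(0,1/2]$, $q>1/\gamma$ and $\lambda\in(0,1)$ are constants.

H1) $f$ is Borel measurable and locally bounded.

H2) $S_n\to\infty$, and for all $n\ge1$

$$(Kn)^{-1}\le a_n\le Kn^{-\gamma},\qquad a_n\le Ka_{n+1},\qquad \Lambda_{n^2}\le K\Lambda_n .$$

H3) Almost surely, for all $n$ and all unit vectors $v$,

$$E_n\varepsilon_{n+1}=0,\qquad E_n\|\varepsilon_{n+1}\|^q\le K,\qquad E_n(v^\tau\varepsilon_{n+1})^+\ge2\lambda .$$

H4) Either $f$ is Hölder continuous on each compact set, or for every $n$ the conditional law of $\varepsilon_{n+1}$ given $\mathcal F_n$ has a density bounded by $K$.

H5) For every compact $A\subset B(\bar x,\delta_0)\setminus\{\bar x\}$,

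$$\Lambda_n^{d-1}\,\big|\{x\in A:\|f(x)\|<1/n\}\big|\longrightarrow0 .$$

*Remark 1:* H2) holds for $a_n=n^{-\gamma}$. In that case $\Lambda_n\sim(1-2\gamma)\log n$ if $\gamma<1/2$, and $\Lambda_n\sim\log\log n$ if $\gamma=1/2$. H3) holds for centered i.i.d. noise with nonsingular covariance and a finite $q$th moment. Its last inequality is the excitation condition of Pemantle [10].

*Remark 2:* Under H2) and H3), the series (2) diverges a.s. Indeed, each coordinate is a martingale with infinite total conditional variance. The supremum of its increments is square integrable, since $q>2$ and $\sum a_n^q<\infty$. Such a martingale a.s. has no finite limit.

We first remove the large values of the noise. Fix $\nu\in(0,\gamma-1/q)$ and put

$$\varepsilon'_{n+1}=\varepsilon_{n+1}1_{\{a_n\|\varepsilon_{n+1}\|\le n^{-\nu}\}},\qquad b_n=E_n\varepsilon'_{n+1},\qquad \xi_{n+1}=\varepsilon'_{n+1}-b_n .$$

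*Lemma 1:* Assume H2) and H3). For all $n$ beyond a deterministic index and all unit vectors $v$,

$$\|b_n\|\le Ca_nn^{-\nu},\quad a_n\|\xi_{n+1}\|\le2n^{-\nu},\quad E_n\|\xi_{n+1}\|^2\le K,\quad E_n(v^\tau\xi_{n+1})^+\ge\lambda .\tag{4}$$

Almost surely, $\varepsilon'_n=\varepsilon_n$ for all large $n$, and

$$\lim_{n\to\infty}\max\Big\{\Big\|\sum_{i=n}^m a_i\varepsilon_{i+1}\Big\|:\ \sum_{i=n}^m a_i\le1\Big\}=0 .\tag{5}$$

*Proof:* The probability that $\varepsilon'_{n+1}\neq\varepsilon_{n+1}$ is at most $K(a_nn^\nu)^q$, which is summable. Since $\nu q<\gamma q-1\le\gamma(q-2)$,

$$E_n\|\varepsilon_{n+1}-\varepsilon'_{n+1}\|\le K(a_nn^\nu)^{q-1}=Ka_nn^{-\nu}\,a_n^{q-2}n^{\nu q}\le Ca_nn^{-\nu}.$$

With H3), this gives (4).

On the window in (5), the martingale $\sum a_i\xi_{i+1}$ has increments bounded by $2n^{-\nu}$ and total conditional variance at most $Cn^{-\gamma}$. By Freedman's inequality [11], its maximal norm exceeds a fixed positive level with probability at most $2d\exp(-cn^\nu)$. The Borel–Cantelli lemma and $b_n\to0$ give (5). □

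For a stopping time $\zeta$, the *sequence restarted at $\zeta$* is defined on $\{\zeta<\infty\}$ by

$$z_\zeta=x_\zeta,\qquad z_{n+1}=z_n+a_n\big(f(z_n)+b_n+\xi_{n+1}\big),\quad n\ge\zeta .\tag{6}$$

By Lemma 1, there is an a.s. finite random index such that every sequence restarted after it coincides with the tail of $\{x_n\}$.

## III. Convergence to a Dominantly Stable Root

In the proofs we take $\bar x=0$. The following proposition, proved in the Appendix, provides Lyapunov functions that decrease in conditional mean throughout an annulus, including at the roots of $f$. The smaller the volume of the set where $f$ is small, the steeper they can be made.

*Proposition 1:* Assume H1)–H4), and let $0$ be dominantly stable with radius $\delta_0$. Fix $0<r<R<R'<\delta_0$ and set

$$A=\{x:r/2\le\|x\|\le R'\},\qquad \mu(\delta)=|\{x\in A:\|f(x)\|<\delta\}| .$$

There are positive constants $\alpha,\theta,w_0,N_0,c,C$ with the following property. Whenever

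$$N\ge N_0,\qquad(\log N)^{-2}\le w\le w_0,\qquad\mu(2N^{-\alpha})\le\theta w^{d-1},\tag{7}$$

there are bounded nonnegative Borel functions $W_n$, $n\ge N$, on $\{\|x\|\le R+w\}$ such that

$$W_n(x)\le C\ \text{ if }\|x\|<r,\qquad W_n(x)\ge\frac w4\exp\Big(\frac{R^2-r^2}{2w}\Big)\ \text{ if }\|x\|>R .\tag{8}$$

Moreover, for any restarted sequence, if $n\ge\max(N,\zeta)$ and $\|z_n\|\le R$, then $\|z_{n+1}\|\le R+w$ and

$$E_nW_{n+1}(z_{n+1})-W_n(z_n)\le\begin{cases}Ca_n^2/w,&\|z_n\|<r,\\ -c\,e^{-R^2/w}a_n^2,&r\le\|z_n\|\le R.\end{cases}\tag{9}$$

A first consequence needs only that the root set be Lebesgue null.

*Lemma 2:* Assume H1)–H4). Let $\bar x$ be dominantly stable with radius $\delta_0$, and suppose $|J\cap B(\bar x,\delta_0)|=0$. Then a.s., for all $0<r<R<\delta_0$, the sequence $\{x_n\}$ is infinitely often outside $\{x: r\le\|x-\bar x\|\le R\}$.

*Proof:* It suffices to treat fixed rational $r,R$. Since $\mu(\delta)\downarrow|J\cap A|=0$ as $\delta\downarrow0$, (7) holds with $w=w_0$ and some large $N$. Restart at a deterministic time $\zeta\ge N$, and let $T$ be the first time at which $z_n$ is outside the annulus. By (9) and optional stopping, $E\sum_{\zeta\le n<T}a_n^2<\infty$. Because $S_n\to\infty$, it follows that $T<\infty$ a.s. As $\zeta$ can be arbitrarily large, the assertion follows. □

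*Theorem 1:* Let $\bar x$ be dominantly stable with radius $\delta_0$, and assume H1)–H5). Then, a.s. on the event that $\{x_n\}$ has a limit point in $B(\bar x,\delta_0)$,

$$x_n\longrightarrow\bar x .$$

*Proof:* Fix rational $0<r<R<\delta_0$. We show that $\|x_n\|$ a.s. crosses $[r,R]$ upward only finitely often.

Let $l=\lfloor N^\alpha/2\rfloor$. For large $N$ we have $2N^{-\alpha}\le1/l$, and $N$ is at most a fixed power of $l$. Hence $\Lambda_N\le C\Lambda_l$ by H2), and H5) gives

$$\mu(2N^{-\alpha})=o(\Lambda_N^{1-d}).$$

Put

$$N_k=\min\{n:S_n\ge2^k\},\qquad w_k=\frac{R^2-r^2}{2k}.$$

Since $k\log2\le\Lambda_{N_k}\le C\log N_k$, the pair $(N_k,w_k)$ satisfies (7) for all large $k$.

Let $\zeta$ be the first $n\in[N_k,N_{k+1})$ with $\|x_n\|<r$, and let $\zeta=\infty$ if there is none. Restart at $\zeta$. Let $T$ be the first $n\ge\zeta$ such that either $\|z_n\|>R$, or $n\ge N_{k+1}$ and $\|z_n\|<r$. Denote by $\Omega_k$ the event $\{\zeta<\infty,\ T<\infty,\ \|z_T\|>R\}$.

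Before $T$, the first case of (9) can occur only for $n<N_{k+1}$, and $\sum_{n<N_{k+1}}a_n^2\le2^{k+1}$. Optional stopping, Fatou's lemma and (8) therefore yield

$$\frac{w_k}{4}e^{k}\,P(\Omega_k)\le C+\frac{C\,2^{k+1}}{w_k}.$$

Thus $P(\Omega_k)\le Ck^2(2/e)^k$, and a.s. only finitely many $\Omega_k$ occur.

Consider an upward crossing, that is, indices $n'<n''$ with $\|x_{n'}\|<r$, $\|x_{n''}\|>R$, and $r\le\|x_n\|\le R$ in between. Let $n'\in[N_k,N_{k+1})$. If $k$ is large, the restarted sequence coincides with $\{x_n\}$, and $\zeta\le n'$. There is no visit to $B(0,r)$ at any time $n$ with $N_{k+1}\le n\le n''$, so $\Omega_k$ occurs. Hence the number of upward crossings is finite.

This holds a.s. for all rational $r,R$ simultaneously. Therefore $\|x_n\|$ converges whenever $\liminf\|x_n\|<\delta_0$. Finally, H5) implies $|J\cap B(0,\delta_0)|=0$, so Lemma 2 excludes a limit in $(0,\delta_0)$. □

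Note that $\bar x$ itself need not be assumed to be a limit point, as it is in [2].

*Corollary 1:* In Theorem 1, H5) may be replaced by local integrability of $(\log^+(1/\|f\|))^{d-1}$ in $B(\bar x,\delta_0)\setminus\{\bar x\}$. This holds whenever $f$ is real analytic and not identically zero in $B(\bar x,\delta_0)$. If $a_n=n^{-1/2}$, local integrability of $(\log^+\log^+(1/\|f\|))^{d-1}$ suffices.

*Proof:* We have $\Lambda_n\le C\log n$ and

$$(\log n)^{d-1}\big|A\cap\{\|f\|<1/n\}\big|\le\int_{A\cap\{\|f\|<1/n\}}\Big(\log^+\frac1{\|f\|}\Big)^{d-1}dx .$$

The right side tends to zero by dominated convergence. For $a_n=n^{-1/2}$, the same argument applies with $\Lambda_n\le C\log\log n$. For nonzero analytic $f$, the Weierstrass preparation theorem gives the standard bound $|A\cap\{\|f\|<\delta\}|\le C\delta^c$, which implies the required integrability. □

*Remark 3:* The proof in [2] is pathwise and absorbs the tails of (2), which do not exist here. Proposition 1 draws on three other ideas. Perturbed Lyapunov functions are a standard tool in SA [12]. The use of convex solutions of a Monge–Ampère equation to control the time a process spends in a set of small measure is due to Krylov [13], following Aleksandrov. Exponential growth across thin sets is familiar from elliptic equations [14], and a logarithmic integrability condition with critical power $d-1$ appears in Domar's theorem on subharmonic functions [15]. Dominant stability is what lets these ideas work together: the perturbation creates an error proportional to $\|f(x)\|$, and (3) absorbs it however small $\|f(x)\|$ is.

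*Example 1:* In $\mathbb R^2$, write $x=(s,y)$ and let $f(x)=-(s|y|,\,y)$. The root set is the line $y=0$, which attracts at a linear rate. For $\|x\|<1$,

$$f^\tau(x)x=-\frac{s^2+|y|}{\sqrt{1+s^2}}\,\|f(x)\|\le-\frac{\|x\|^2}{\sqrt2}\,\|f(x)\| .$$

Also $\|f(x)\|\ge|y|$, so H5) holds. Under H2) and H3), almost every trajectory with a limit point in the open unit disk therefore converges to the origin.

*Remark 4:* Dominant stability cannot be weakened to $f^\tau(x)(x-\bar x)\le0$. For $f(s,y)=(0,-y)$ and i.i.d. standard Gaussian noise, the first coordinate just adds up the noise, and every point of the line $y=0$ is a limit point. Nor can excitation in all directions be omitted. The same behavior occurs in Example 1 if the algorithm starts on the line and the Gaussian noise acts only along it.

## IV. Sharpness of the Volume Condition

We now show that H5) is the exact condition within a family of functions that point straight at $\bar x=0$. These satisfy (3) with $\kappa(t)=t$, the largest value possible.

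Write $x=(s,y)\in\mathbb R\times\mathbb R^{d-1}$. Let $\varphi_0\ge0$ be a convex $C^\infty$ function vanishing exactly on $[-1,1]$, and put $\varphi(x)=\varphi_0(s)+\|y\|^2$. Let $h:[0,\infty)\to[0,1]$ be Lipschitz and nondecreasing, with $h(0)=0$, $h>0$ on $(0,\infty)$, and $h=1$ on $[1,\infty)$. Define

$$f(x)=-h\big(\sqrt{\varphi(x)}\big)\,x,\qquad \rho_n=\max\{t:h(t)\le1/n\},\quad n\ge2 .\tag{10}$$

Then $J=[-1,1]\times\{0\}$, conditions H1) and H4) hold, and $0$ is dominantly stable with every radius.

Under H2) and H3), these functions also meet the standing assumptions A1)–A4) of [2]. Indeed, $\varphi(x)\to\infty$ as $\|x\|\to\infty$, $\varphi(J)=\{0\}$, and convexity gives $f^\tau\nabla\varphi\le-h(\sqrt\varphi)\varphi$. The noise condition follows from (5). By [2, Propositions 1 and 2 and Appendix], on every sample path satisfying (5), the algorithm with expanding truncations is truncated finitely often, and its limit points form a connected subset of $J$. The last assertion also applies to any bounded trajectory of (1), which is a trajectory of the truncated algorithm with a large first bound.

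*Theorem 2:* Assume H2) and H3), and let $f$ be given by (10). Then H5) is equivalent to $\rho_n\Lambda_n\to0$, and the following alternative holds.

i) If $\rho_n\Lambda_n\to0$, then $x_n\to0$ a.s.

ii) Otherwise, there is a constant $L>0$ such that a.s. the limit points of $\{x_n\}$ form a segment of length at least $L$ containing $0$.

*Proof:* 1) *Equivalence with H5).* Let $A$ be compact with $0\notin A$. For large $n$, any $x\in A$ with $\|f(x)\|<1/n$ satisfies $h(\sqrt{\varphi(x)})\le n^{-1/2}$. Hence

$$A\cap\{\|f\|<1/n\}\subset\{|s|\le2,\ \|y\|\le\rho_{\lfloor\sqrt n\rfloor}\}.\tag{11}$$

By H2), $\rho_n\Lambda_n\to0$ thus implies H5). Conversely, fix a small $s_0>0$. For large $n$ we have $\|f\|<1/n$ on the cylinder $\{s_0\le s\le2s_0,\ \|y\|\le\rho_n\}$, whose volume is $c\rho_n^{d-1}$. So H5) implies $\rho_n\Lambda_n\to0$.

2) *The origin is a limit point.* The function $f(x)+x$ is bounded. Split the large indices into consecutive windows $[n,m]$ with $1/2\le\sum_{i=n}^ma_i\le1$. On such a window, (5) shows that $\tilde x_k=x_k-\sum_{i=n}^{k-1}a_i\varepsilon_{i+1}$ satisfies

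$$\|\tilde x_{k+1}\|\le(1-a_k)\|\tilde x_k\|+Ca_k .$$

Therefore $\|x_k\|\le\|x_n\|+C$ on the window, and $\|x_{m+1}\|\le e^{-1/2}\|x_n\|+C$. So $\{x_n\}$ is a.s. bounded, and its limit points form a subsegment of $J$, possibly a single point. Lemma 2, applied with arbitrarily large $\delta_0$, shows that this subsegment contains $0$.

Assertion i) now follows from Theorem 1. For ii), it remains to find $L>0$ such that $\limsup\|x_n\|\ge L$ a.s.

3) *A barrier.* Set $K_1=K+4$ and $p=(1-\|y\|^2)^+$. We claim that, for suitable constants $m,\beta,\varrho>0$, the function

$$U(x)=e^{\beta s}p^m+\varrho(1+\|x\|^2)^{-\beta}$$

is of class $C^3$ and satisfies

$$\operatorname{tr}\big(\Sigma\nabla^2U(x)\big)\ge\varrho(1+\|x\|^2)^{-\beta-1}\tag{12}$$

for all $x$ and all symmetric matrices $\Sigma\ge\lambda^2I$ with $\operatorname{tr}\Sigma\le K_1$.

Take an integer $m\ge\max(4,2K_1/\lambda^2)$, and let $e_1$ be the first coordinate vector. Where $p>0$, the Hessian of the first term is $e^{\beta s}p^{m-2}$ times

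$$(\beta pe_1+m\nabla p)(\beta pe_1+m\nabla p)^\tau-m\nabla p\nabla p^\tau+mp\nabla^2p .$$

Here $e_1\perp\nabla p$ and $\|\nabla p\|^2=4(1-p)$. The trace of $\Sigma$ times this matrix is therefore at least

$$\lambda^2\beta^2p^2+4mK_1(1-p)-2mK_1p .$$

For large $\beta$ this is at least $mK_1$, as is seen by treating $p\le1/2$ and $p\ge1/2$ separately. Thus the first term of $U$ makes a nonnegative contribution to (12) everywhere, and a contribution bounded away from zero on $\|x\|\le1/2$.

The contribution of the second term is at least

$$2\beta\varrho(1+\|x\|^2)^{-\beta-1}\Big[2(\beta+1)\lambda^2\frac{\|x\|^2}{1+\|x\|^2}-K_1\Big].$$

For large $\beta$, this gives (12) on $\|x\|\ge1/2$. Choosing $\varrho$ small then gives it on $\|x\|\le1/2$.

4) *Escape along the segment.* Suppose $\rho_n\Lambda_n$ is bounded away from zero along a subsequence. Put $M=\lfloor\sqrt n\rfloor$, so that $\Lambda_n\le K^2\Lambda_M$. We obtain a constant $b>0$ and infinitely many $M$ such that

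$$h(w)\le M^{-2},\qquad\text{where } w=b/\Lambda_M .\tag{13}$$

Let $M$ be large and of this kind, and set

$$L=\min\Big(1,\frac{\nu b}{8\beta}\Big),\qquad U_w(x)=U(x/w),\qquad N=\min\{n:S_n\ge S_M/2\}.$$

Then $cS_M\le N\le M$ and $\sum_{n=N}^Ma_n^2\ge S_M/2$. On $\|x\|\le2L$, both terms of $U_w$ and their derivatives up to order three are bounded by

$$Cw^{-3}e^{2\beta L/w}\le S_M^{\nu/2}.\tag{14}$$

Restart at $N$. Let $N\le n\le M$ and $\|z_n\|\le L$, and write $z_{n+1}-z_n=a_nY$. By (4), $\|a_nY\|\le CN^{-\nu}\le L$, and $\Sigma=E_nYY^\tau$ is admissible in (12). Consequently,

$$\operatorname{tr}\big(\Sigma\nabla^2U_w(z_n)\big)\ge cw^{2\beta}.$$

On $\|x\|\le L$ we have $f(x)=-h(\|y\|)x$. The second term of $U_w$ is radially decreasing, so its derivative along $f$ is nonnegative. The gradient of the first term vanishes unless $\|y\|<w$, and there $\|f\|\le M^{-2}\le Ka_n/M$ by (13) and H2). Thus

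$$f^\tau(z_n)\nabla U_w(z_n)\ge-KS_M^{\nu/2}a_nN^{-\nu}.$$

In the Taylor expansion of $E_nU_w(z_{n+1})$, the term containing $b_n$ and the third-order remainder are each at most $CS_M^{\nu/2}N^{-\nu}a_n^2$ in absolute value. Since $N\ge cS_M$ and $w=b/\log S_M$, for large $M$ we conclude that

$$E_nU_w(z_{n+1})-U_w(z_n)\ge\big(cw^{2\beta}-CS_M^{-\nu/2}\big)a_n^2\ge\tfrac c2\,w^{2\beta}a_n^2 .$$

On $\{\|z_N\|\le L\}$, stop at the first time $\|z_n\|>L$, or at $M+1$ if that comes first. Using $U_w\ge0$ and (14), we get

$$P\big(\|z_n\|\le L\text{ for all }N\le n\le M\big)\le C\Lambda_M^{2\beta}S_M^{\nu/2-1}\longrightarrow0\tag{15}$$

along the chosen values of $M$.

Almost surely on $\{\limsup\|x_n\|<L\}$, the events in (15) occur for all large $M$. By Fatou's lemma, $P(\limsup\|x_n\|<L)=0$. □

*Example 2:* Let $a_n=n^{-\gamma}$ with $0<\gamma<1/2$, and let the noise be i.i.d. standard Gaussian. Given $\eta,\ell>0$, choose a smooth $h$ in (10) with

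$$h(t)=\exp(-\eta t^{-\ell})\quad\text{for small }t>0 .$$

Then $f\in C^\infty$ and $\rho_n=(\eta/\log n)^{1/\ell}$ for large $n$. By Theorem 2, $x_n\to0$ a.s. if $\ell<1$. If $\ell\ge1$, the dominantly stable root $0$ is still a.s. a limit point, but $\{x_n\}$ a.s. does not converge.

Take $\ell=1$. Then

$$\log^+\frac1{\|f(x)\|}\le\frac{\eta}{\|y\|}+\log^+\frac1{\|x\|}+C,$$

and the right side is locally in $L^t$ for every $0<t<d-1$. Hence the exponent in Corollary 1 cannot be lowered. Moreover, by (11), the upper limit of the quantity in H5) is at most $C\eta^{d-1}$, with $C$ independent of $A$ and $\eta$. So the limit zero in H5) cannot be replaced by any positive upper bound, however small.

*Example 3:* Let $a_n=n^{-1/2}$, with the same noise, and take

$$h(t)=\exp\big(-\exp(\eta t^{-\ell})\big)\quad\text{for small }t>0 .$$

Again $f\in C^\infty$, and now $\rho_n=(\eta/\log\log n)^{1/\ell}$. The algorithm converges a.s. if $\ell<1$, and a.s. fails to converge if $\ell\ge1$. For $\ell=1$, the function $\log^+\log^+(1/\|f\|)$ is locally in $L^t$ for all $0<t<d-1$. So the exponent in the last assertion of Corollary 1 cannot be lowered either.

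## V. Concluding Remarks

Under H1)–H4), convergence of the noise series in the theorem of Fang and Chen can be replaced by the volume condition H5). For every gain sequence satisfying H2) and every noise satisfying H3), this condition separates almost sure convergence from almost sure nonconvergence in the family (10). It is not claimed to be necessary for each individual $f$, since volume does not record how the set where $f$ is small is arranged. It would be of interest to find a criterion that also covers root sets with interior points, such as a narrow cone with vertex $\bar x$.

## Appendix

### A. Proof of Proposition 1

By (3), $f^\tau(x)x\le0$ for $\|x\|\le R$, and there is a constant $\kappa_0>0$ such that

$$f^\tau(x)x\le-\kappa_0\|f(x)\|,\qquad r/2\le\|x\|\le R .\tag{16}$$

Three parameters $\Gamma,\eta,\theta$ will be chosen, in this order. The constants $c,C,c_i,C_i$ do not depend on them, nor on $w,N,n$. The number $w_0$ is taken small and $N_0$ large.

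Since $w\ge(\log N)^{-2}$, any fixed negative power of $N$ is negligible compared with any fixed power of $w$. By (4), we may thus assume, for $n\ge N$ and $\|z_n\|\le R$, that

$$\|b_n\|\le a_n\le w^2,\qquad\|a_n\xi_{n+1}\|\le w^2,\qquad\|z_{n+1}-z_n\|\le w^2 .\tag{17}$$

**1) An exceptional set.** In the first case of H4), choose $\alpha$ so that $2\alpha/\gamma\in(0,1]$ is a Hölder exponent of $f$ on $A$. In the second case, let $\alpha=\gamma/2$. Put $\delta=N^{-\alpha}$. We claim that there is an open set $O$ with $|O|\le C\mu(2\delta)$ such that, for $n\ge N$,

$$r\le\|z_n\|\le R,\quad B(z_n,a_n)\not\subset O\quad\Longrightarrow\quad P_n\big(\|f(z_{n+1})\|\ge\delta\big)\ge\tfrac12 .\tag{18}$$

Let $r\le\|z_n\|\le R$. By Chebyshev's inequality, there is $C_0\ge1$ such that, with conditional probability at least $3/4$, both $\varepsilon'_{n+1}=\varepsilon_{n+1}$ and $z_{n+1}\in B_n:=B(z_n,C_0a_n)$. The ball $B_n$ lies in the interior of $A$.

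In the Hölder case, take $O=\{x\in\operatorname{int}A:\|f(x)\|<2\delta\}$. If $B(z_n,a_n)\not\subset O$, then $\|f\|\ge2\delta$ at some point of $B_n$. The oscillation of $f$ on $B_n$ is at most $C\delta^2\le\delta$, and (18) follows.

In the density case, let $F=\{x\in A:\|f(x)\|<\delta\}$. If the probability in (18) is less than $1/2$, then $z_n+a_nf(z_n)+a_n\varepsilon_{n+1}$ falls in $F\cap B_n$ with conditional probability at least $1/4$. Its density is at most $Ka_n^{-d}$, so $|F\cap B_n|\ge c_0|B_n|$ for a constant $c_0>0$. Let $O$ be the union of all open balls $B$ with $|F\cap B|\ge c_0|B|$. Then (18) holds, and the Vitali covering lemma gives $|O|\le3^d|F|/c_0$.

**2) Convex functions with small slope.** Let $Q$ be a bounded open set. We claim that there is a convex function $\psi$ on $\mathbb R^d$, with Lipschitz constant at most $C|Q|^{1/d}$, such that

$$E\psi(x+a\xi)-\psi(x)\ge\lambda^2a^2/8\qquad\text{whenever }B(x,a)\subset Q .\tag{19}$$

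Here $a>0$, and $\xi$ is any centered random vector with $E(v^\tau\xi)^+\ge\lambda$ for all unit vectors $v$.

If $Q$ is empty, take $\psi=0$. Otherwise let $B$ be the closed ball centered at $0$ with $|B|=|Q|$. Brenier's theorem [16] gives a convex $\psi:\mathbb R^d\to\mathbb R$ with $\nabla\psi\in B$ a.e., whose gradient carries Lebesgue measure on $Q$ to Lebesgue measure on $B$. By McCann's theorem [17], its Aleksandrov Hessian has determinant $1$ a.e. in $Q$.

As in the transport proof of the isoperimetric inequality (see [18]), the arithmetic–geometric mean inequality shows that the trace of this Hessian is at least $d$ a.e. in $Q$. The singular part of the distributional Laplacian is nonnegative. Hence $\psi(x)-\|x\|^2/2$ is subharmonic in $Q$.

Let $\pi_0$ be a subgradient of $\psi$ at $x$, and put

$$\phi(z)=\psi(x+z)-\psi(x)-\pi_0^\tau z\ge0,\qquad t=\lambda a/2 .$$

The mean value inequality gives a point $z^*$ with $\|z^*\|=t$ and $\phi(z^*)\ge t^2/2$. A subgradient $\pi$ of $\phi$ at $z^*$ satisfies $\pi^\tau z^*\ge\phi(z^*)$, so $\|\pi\|\ge t/2$. With $v=\pi/\|\pi\|$, it follows that $\phi(z)\ge(t/2)(v^\tau z-t)^+$ for all $z$. Therefore $E\phi(a\xi)\ge(t/2)(\lambda a-t)$, which is (19).

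**3) Construction.** For $j\in\mathbb Z^d$, let $Q_j=wj+(-2w,2w)^d$. Call $j$ *crowded* if $|O\cap Q_j|>(\eta w)^d$. Each point lies in at most $4^d$ of the cubes. By (7), the number of crowded indices is thus at most $C\theta\eta^{-d}/w$. Define

$$Z_0=\{\|x\|^2:\ \|x\|\le R,\ x\in Q_j\text{ for some crowded }j\},$$

and let $Z$ be the open $w$-neighborhood of $Z_0$ in $\mathbb R$. Each crowded cube contributes length at most $Cw$, so $|Z|\le C\theta\eta^{-d}$. Once $\eta$ is fixed, we choose $\theta$ so that $|Z|\le(R^2-r^2)/4$.

On $[0,\infty)$, let $\sigma=-1$ on $Z$, $\sigma=0$ on $[0,r^2]\setminus Z$, and $\sigma=1$ elsewhere. Put

$$g(u)=\exp\Big(\frac1w\int_0^u\sigma(t)\,dt\Big),\qquad G(u)=w+\int_0^ug(t)\,dt .$$

The function $\log g$ is $1/w$-Lipschitz. The function $G-wg$ vanishes at $0$ and has derivative $(1-\sigma)g\ge0$ a.e. Hence

$$G\ge wg,\qquad G(r^2)\le w+r^2,\qquad g(R^2)\ge\exp\Big(\frac{R^2-r^2}{2w}\Big).\tag{20}$$

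Fix a smooth $\chi\ge0$, supported in $(-1,1)^d$, whose integer translates sum to $1$. Let $\chi_j(x)=\chi(x/w-j)$. Let $\mathcal I$ be the set of indices $j$ that are not crowded and satisfy $\|wj\|\ge3r/4$. For $j\in\mathcal I$, take $\psi_j$ from Step 2 with $Q=O\cap Q_j$, normalized by $\psi_j(wj)=0$.

Then $\psi_j$ is $C\eta w$-Lipschitz, and $|\psi_j|\le C\eta w^2$ on $Q_j$. So $\chi_j\psi_j$ is also $C\eta w$-Lipschitz. Define

$$\Psi(x)=\sum_{j\in\mathcal I}g(\|wj\|^2)\chi_j(x)\psi_j(x),\qquad V(x)=G(\|x\|^2)-\frac\Gamma w\Psi(x).$$

If $x\in Q_j$ and $\|x\|\le R+w$, the ratio $g(\|wj\|^2)/g(\|x\|^2)$ lies between two positive constants. In particular,

$$|\Psi(x)|\le C_2\eta w^2g(\|x\|^2),\qquad\|x\|\le R+w .\tag{21}$$

**4) The radial part.** Fix $n\ge N$ with $\|z_n\|\le R$, and abbreviate

$$x=z_n,\quad x'=z_{n+1},\quad u=\|x\|^2,\quad u'=\|x'\|^2,\quad a=a_n,\quad\xi=\xi_{n+1}.$$

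By (4) and (17),

$$|u'-u|<w,\qquad E_n(u'-u)\le2af^\tau(x)x+Ca^2,\qquad E_n(u'-u)^2\le Ca^2 .$$

Up to an $\mathcal F_n$-measurable term, $u'-u$ equals $2ax^\tau\xi+\|x'-x\|^2$. If $\|x\|\ge r$, its conditional standard deviation is therefore at least $2\lambda ra-Cw^2a\ge\lambda ra$.

Between $u$ and $u'$ we have $G''\le eg(u)/w$ a.e. If $u\in Z_0$, we have $G''\le-g(u)/(ew)$ there. For small $w$, Taylor's formula with integral remainder gives

$$\frac{E_nG(u')-G(u)}{g(u)}\le2af^\tau(x)x+\frac{a^2}w\times\begin{cases}-c_1,&\text{if }\|x\|\ge r\text{ and }u\in Z_0,\\ C_1,&\text{in all cases.}\end{cases}\tag{22}$$

**5) The perturbation.** By (17), only the indices with $x\in Q_j$ contribute to $\Psi$ at $x$, $x+a\xi$ or $x'$. There are at most $4^d$ of them, and none belongs to $\mathcal I$ if $\|x\|<r/2$.

For such an index $j\in\mathcal I$, replacing $x'$ by $x+a\xi$ changes $\chi_j\psi_j$ by at most $C\eta wa(\|f(x)\|+a)$. Writing $\Delta$ for the increment from $x$ to $x+a\xi$, we have

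$$\Delta(\chi_j\psi_j)=\chi_j(x)\Delta\psi_j+\psi_j(x)\Delta\chi_j+\Delta\chi_j\,\Delta\psi_j .$$

Since $\xi$ is centered, $|E_n\Delta\chi_j|\le Ca^2/w^2$. Also $|\Delta\chi_j\,\Delta\psi_j|\le C\eta a^2\|\xi\|^2$. Thus the last two terms have conditional mean at least $-C\eta a^2$.

The first term has nonnegative conditional mean by convexity. If $B(x,a)\subset O$ and $\chi_j(x)>0$, then $B(x,a)\subset O\cap Q_j$, and by (19) this mean is at least $\chi_j(x)\lambda^2a^2/8$.

Let $\mathcal E$ be the event $\{\|x\|\ge r,\ B(x,a)\subset O\}$. If $\|x\|\ge r$ and $u\notin Z_0$, then $\sum_{j\in\mathcal I}\chi_j(x)=1$. Summing over $j$, and enlarging $C_2$ if necessary, we obtain

$$\frac{E_n\Psi(x')-\Psi(x)}{g(u)}\ge c_2a^21_{\mathcal E\cap\{u\notin Z_0\}}-C_2\eta a^2-C_2\eta wa\|f(x)\|1_{\{\|x\|\ge r/2\}} .\tag{23}$$

Now choose $\Gamma=(C_1+c_1)/c_2$, and then $\eta$ so small that

$$C_2\Gamma\eta\le\min(\kappa_0,\ c_1/2,\ 1/2).$$

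Combining (16), (22) and (23) gives

$$\frac{E_nV(x')-V(x)}{g(u)}\le-\kappa_0a\|f(x)\|1_{\{\|x\|\ge r/2\}}-\frac{c_1a^2}{2w}+\frac{(C_1+c_1)a^2}w1_{\mathcal E^c} .\tag{24}$$

**6) Conclusion.** In the annulus, the last term of (24) is paid for by the drift at the next step. Define

$$D_n(x)=\kappa_0a_n\delta\,g(\|x\|^2)\,1_{\{\|x\|\ge r/2,\ \|f(x)\|\ge\delta\}},\qquad W_n=V-D_n .$$

For large $N$ we have $\kappa_0a_n\delta\le w/4$. By (20) and (21),

$$\tfrac14G(\|x\|^2)\le W_n(x)\le\tfrac32G(\|x\|^2),\qquad\|x\|\le R+w .$$

So $W_n$ is bounded and nonnegative, and (8) follows from (20) and the monotonicity of $G$.

The first term on the right of (24) absorbs $D_n(x)/g(u)$. Therefore

$$E_nW_{n+1}(x')-W_n(x)\le\frac{g(u)a^2}w\Big[-\frac{c_1}2+(C_1+c_1)1_{\mathcal E^c}\Big]-E_nD_{n+1}(x').\tag{25}$$

If $\|x\|<r$, then $g(u)\le1$, and (25) gives the first case of (9).

If $\|x\|\ge r$ and $\mathcal E$ fails, then (18) and H2) give

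$$E_nD_{n+1}(x')\ge\frac{\kappa_0a\delta}{2eK}\,g(u)\ge(C_1+c_1)\frac{g(u)a^2}w .$$

The last inequality holds for large $N$ because $a\le K\delta^2$ and $\delta/w\le N^{-\alpha}(\log N)^2$. Hence, throughout $r\le\|x\|\le R$, the right side of (25) is at most $-c_1g(u)a^2/(2w)$. Since $g(u)\ge e^{-R^2/w}$, the second case of (9) follows. □

## References

[1] H. Robbins and S. Monro, "A stochastic approximation method," *Ann. Math. Statist.*, vol. 22, pp. 400–407, 1951.

[2] H.-T. Fang and H.-F. Chen, "Stability and instability of limit points for stochastic approximation algorithms," *IEEE Trans. Automat. Contr.*, vol. 45, pp. 413–420, 2000.

[3] B. Delyon, "General results on the convergence of stochastic algorithms," *IEEE Trans. Automat. Contr.*, vol. 41, pp. 1245–1255, 1996.

[4] M. Benaïm, "On strict convergence of stochastic gradients," arXiv:1610.03278, 2016.

[5] V. B. Tadić, "Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema," *Stochastic Process. Appl.*, vol. 125, pp. 1715–1755, 2015.

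[6] M. Benaïm, "Dynamics of stochastic approximation algorithms," in *Séminaire de Probabilités XXXIII*, Lecture Notes in Math., vol. 1709. Berlin: Springer, 1999, pp. 1–68.

[7] C. K. Lauand and S. Meyn, "Revisiting step-size assumptions in stochastic approximation," arXiv:2405.17834, 2024.

[8] H. H. Nguyen, Q. Nguyen, A. D. Nguyen, and S. T. Maguluri, "Almost sure convergence of nonlinear stochastic approximation: An interplay of noise and step size," arXiv:2602.10580, 2026.

[9] G. J. Wang and H. F. Chen, "Behavior of the stochastic approximation algorithm in the root set of regression function," in *Proc. Chinese Contr. Conf.*, 1996, pp. 1018–1021.

[10] R. Pemantle, "Nonconvergence to unstable points in urn models and stochastic approximations," *Ann. Probab.*, vol. 18, pp. 698–712, 1990.

[11] D. A. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, vol. 3, pp. 100–118, 1975.

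[12] H. J. Kushner and G. Yin, *Stochastic Approximation Algorithms and Applications*. New York: Springer, 1997.

[13] N. V. Krylov, *Controlled Diffusion Processes*. New York: Springer, 1980.

[14] E. M. Landis, *Second Order Equations of Elliptic and Parabolic Type*. Providence, RI: Amer. Math. Soc., 1998.

[15] Y. Domar, "On the existence of a largest subharmonic minorant of a given function," *Ark. Mat.*, vol. 3, pp. 429–440, 1957.

[16] Y. Brenier, "Polar factorization and monotone rearrangement of vector-valued functions," *Comm. Pure Appl. Math.*, vol. 44, pp. 375–417, 1991.

[17] R. J. McCann, "A convexity principle for interacting gases," *Adv. Math.*, vol. 128, pp. 153–179, 1997.

[18] A. Figalli, F. Maggi, and A. Pratelli, "A mass transportation approach to quantitative isoperimetric inequalities," *Invent. Math.*, vol. 182, pp. 167–211, 2010.
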